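# A Short Convergence Proof for the Multi-Path Utility Maximization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the distributed algorithm of Lin and Shroff for multi-path utility maximization, which makes $K$ dual updates per primal update. Assuming that the concave utilities are upper semicontinuous and that a stationary point exists, we prove convergence for all finite $K$ by one chain of three inequalities. The resulting stepsize bound is larger than theirs and, as they conjectured, independent of $K$. The case $K=\infty$ is proved separately under their original bound, including convergence of the dual variables.

## 1 Introduction

We study an algorithm for the problem

$$
\max_{x\ge 0}\ \sum_{i=1}^I f_i(\sigma_i(x))\quad\text{subject to}\quad \sum_{i=1}^I\sum_{j=1}^{J(i)}E^l_{ij}x_{ij}\le R^l\ \text{ for all } l, \tag{1}
$$

where $\sigma_i(x)=\sum_j x_{ij}$ must lie in an interval $D_i$, the function $f_i$ is concave on $D_i$, $E^l_{ij}\ge0$ and $R^l>0$. In flow control, for example, $x_{ij}$ is the rate of user $i$ on path $j$, and $R^l$ is the capacity of link $l$. Lin and Shroff [1, 2] describe further applications to routing and pricing.

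Their algorithm approximates each proximal step for (1) by $K$ gradient steps on the dual variables. Their main theorem [1, Proposition 1] asserts convergence for every $1\le K\le\infty$. The proof rests on a technical lemma about subgradients and treats $K=1$ and $K>1$ separately. For finite $K>1$ it needs a stepsize of order $1/K^2$.

We work with the *value* of the dual function instead. This value bounds how far a primal update can move away from a solution. It also decreases along the dual updates, so each of the $K$ updates supplies a bound on its final value. Adding these $K$ bounds gives a Lyapunov function.

Section 2 states the algorithm and the result, and Section 3 gives the proof. Earlier work is discussed in Section 4.

## 2 The Distributed Algorithm

Extend $f_i$ by $-\infty$ outside $D_i\cap[0,\infty)$, a set which we take to be nonempty. Let $f(x)=\sum_i f_i(\sigma_i(x))$ for $x\ge0$, and $f(x)=-\infty$ otherwise. Let $E$ be the matrix with columns $E_{ij}=[E^l_{ij}]_l$. Then (1) asks to maximize $f(x)$ subject to $Ex\le R$.

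Given constants $c_i>0$, define

$$
L(x,q,y)=f(x)+q^T(R-Ex)-\sum_{i,j}\frac{c_i}{2}(x_{ij}-y_{ij})^2,\qquad D(q,y)=\max_x L(x,q,y),
$$

and write $x(q,y)$ for the maximizer. Let $A$ be the diagonal matrix of stepsizes $\alpha^l>0$, and choose $0<\beta_i\le1$.

**Algorithm $\mathcal A$.** Start from any $y(0)$ and any $q(0)\ge0$. Iteration $t$ has two parts.

* **A1)** Put $q(t,0)=q(t)$. For $0\le k<K$, make the dual update
$$x(t,k)=x(q(t,k),y(t)),\qquad q(t,k+1)=[q(t,k)+A(Ex(t,k)-R)]^+ .$$
Put $q(t+1)=q(t,K)$, read as a limit when $K=\infty$.
* **A2)** Put $z(t)=x(q(t+1),y(t))$ and make the primal update
$$y_{ij}(t+1)=(1-\beta_i)y_{ij}(t)+\beta_i z_{ij}(t).$$

A pair $(y^*,q^*)$ is *stationary* if neither update moves it, that is, if

$$
x(q^*,y^*)=y^*,\qquad q^*\ge0,\qquad Ey^*\le R,\qquad q^{*T}(R-Ey^*)=0. \tag{2}
$$

We assume throughout that **each extended $f_i$ is upper semicontinuous and a stationary point exists**. Both assumptions are implicit in [1]. The first is the usual condition ensuring that $x(q,y)$ exists, and the conclusion cannot hold without the second.

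**Proposition 1.** *Let $\mathcal L=\max_{i,j}\sum_l E^l_{ij}$ and $\mathcal S=\max_l\sum_{i,j}E^l_{ij}$. Under the assumptions above, suppose that*

$$
\max_l\alpha^l<\begin{cases}\dfrac{1}{\mathcal{SL}}\min_i c_i&\text{if }1\le K<\infty,\\[3mm]\dfrac{2}{\mathcal{SL}}\min_i c_i&\text{if }K=\infty.\end{cases}
$$

*Then $(y(t),q(t))$ converges to a stationary point, and the limit of $y(t)$ solves (1).*

The numerators in [1] are $1/2$ for $K=1$, $4/(5K(K+1))$ for $1<K<\infty$, and $2$ for $K=\infty$. Proposition 1 therefore contains that theorem. It also confirms the conjecture in [1] that the condition for $K=1$ suffices for every $K$.

## 3 Proof of Proposition 1

We first remove the constants. Let $V$ be the diagonal matrix with entry $c_i$ at coordinate $(i,j)$, and replace

$$
(x,\ y,\ q,\ E,\ R)\quad\text{by}\quad(V^{1/2}x,\ V^{1/2}y,\ A^{-1/2}q,\ A^{1/2}EV^{-1/2},\ A^{1/2}R),
$$

rescaling the argument of each $f_i$ accordingly. The problem and the algorithm keep their form, now with $c_i=\alpha^l=1$.

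Let $\rho$ be the squared spectral norm of the new $E$. For the original matrix, Cauchy–Schwarz gives $\|Ex\|^2\le\mathcal S\sum_{l,i,j}E^l_{ij}x_{ij}^2\le\mathcal{SL}\|x\|^2$. The stepsize condition thus implies

$$
\rho<1\ \text{ if }K<\infty,\qquad \rho<2\ \text{ if }K=\infty .
$$

### 3.1 Preliminaries

The function $L(\cdot,q,y)$ is strongly concave with modulus one, so

$$
L(u,q,y)\le D(q,y)-\tfrac12\|u-x(q,y)\|^2\quad\text{for all }u. \tag{3}
$$

Adding two instances of (3) and using Cauchy–Schwarz gives the familiar continuity estimate

$$
\|x(q,y)-x(q',y')\|\le\|(y-y')-E^T(q-q')\|. \tag{4}
$$

Fix any stationary point $(y^*,q^*)$ and put $f^*=f(y^*)$. At this point the quadratic terms in (3) cancel, leaving

$$
f(u)+q^{*T}(R-Eu)\le f^*\quad\text{for all }u. \tag{5}
$$

In particular, $y^*$ solves (1).

**Lemma 2.** *Let $q\ge0$, $x=x(q,y)$ and $q^+=[q+Ex-R]^+$. Then:*

1. $\|x-y^*\|^2-\|y-y^*\|^2\le 2\,(D(q,y)-f^*)$.
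2. *For every $p\ge0$,*
$$2D(q^+,y)\le 2L(x,p,y)+\|q-p\|^2-\|q^+-p\|^2-(1-\rho)\|q^+-q\|^2 .$$

*Proof.* For part 1, take $u=y^*$ in (3) and note that $L(y^*,q,y)\ge f^*-\frac12\|y-y^*\|^2$.

For part 2, put $d=q^+-q$. By (3), every $u$ satisfies

$$
L(u,q^+,y)-L(x,q^+,y)\le-\tfrac12\|u-x\|^2-d^TE(u-x)\le\tfrac12\|E^Td\|^2 .
$$

Hence $2D(q^+,y)\le 2L(x,q^+,y)+\rho\|d\|^2$. Moreover, $q^+$ minimizes the strongly convex function $p\mapsto 2L(x,p,y)+\|p-q\|^2$ over $p\ge0$, so

$$
2L(x,q^+,y)+\|d\|^2+\|p-q^+\|^2\le 2L(x,p,y)+\|p-q\|^2 .
$$

Add the last two inequalities. ∎

Taking $p=q$ in part 2 shows that the dual value decreases:

$$
2D(q^+,y)\le 2D(q,y)-(2-\rho)\|q^+-q\|^2. \tag{6}
$$

Finally, let $Y(t)=\sum_{i,j}(y_{ij}(t)-y^*_{ij})^2/\beta_i$. Convexity of the square, followed by part 1, gives

$$
Y(t+1)-Y(t)\le\|z(t)-y^*\|^2-\|y(t)-y^*\|^2\le2\,\big(D(q(t+1),y(t))-f^*\big). \tag{7}
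$$

### 3.2 The Main Proof

Let $K$ be finite. Abbreviate $y=y(t)$, $q_k=q(t,k)$ and $x_k=x(t,k)$, and put

$$
r_k(t)=\|x_k-y\|^2+(1-\rho)\|q_{k+1}-q_k\|^2\ \ge0 .
$$

By (5), $2L(x_k,q^*,y)\le2f^*-\|x_k-y\|^2$. Now apply (7), then (6), then part 2 of Lemma 2 with $p=q^*$. For every $0\le k<K$ we obtain

$$
\begin{aligned}
Y(t+1)-Y(t)&\le 2\,(D(q_K,y)-f^*)\\
&\le 2\,(D(q_{k+1},y)-f^*)\\
&\le\|q_k-q^*\|^2-\|q_{k+1}-q^*\|^2-r_k(t).
\end{aligned}
$$

Sum over $k$. With $W(t)=K\,Y(t)+\|q(t)-q^*\|^2$, the result is

$$
W(t+1)\le W(t)-\sum_{k=0}^{K-1}r_k(t). \tag{8}
$$

Thus $(y(t),q(t))$ is bounded and $r_0(t)\to0$. By (4), $r_0(t)$ is a continuous function of $(y(t),q(t))$, and by definition this function vanishes exactly at the stationary points. So the sequence has a limit point that is stationary.

Choose that point as $(y^*,q^*)$. Then $W(t)$ is nonincreasing by (8) and tends to zero along a subsequence. Hence $W(t)\to0$, which proves Proposition 1 for every finite $K$. ∎

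### 3.3 The Case $K=\infty$

For this case [1] appeals to the standard theory of gradient projection and proximal point methods [8]. Steps 1 and 2 prove the required facts directly. The proximal point theorem concerns only $y(t)$, and multipliers need not be unique, so Step 3 proves that $q(t)$ converges too.

We say that $f_i$ is *steep* at a point if one of its two directional derivatives there is $+\infty$. This can occur only at an endpoint of its domain. It does not occur at $\sigma_i(y^*)$, because by (5) $f$ lies below an affine function that touches it at $y^*$.

**Step 1: the limit in A1 exists.** Fix $y$. We first check that $D(\cdot,y)$ has a minimizer on $q\ge0$. Let $z$ maximize $\varphi(x)=f(x)-\frac12\|x-y\|^2$ subject to $Ex\le R$, and let $\psi(v)$ be the directional derivative of $\varphi$ at $z$ along $v$. Then $\varphi(z+v)\le\varphi(z)+\psi(v)$, and $\psi(v)\le0$ whenever $E(z+v)\le R$.

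No $f_i$ is steep at $\sigma_i(z)$, since otherwise $\sigma_i(y^*)\ne\sigma_i(z)$ and $\psi(y^*-z)=+\infty$. As the $f_i$ are functions of one variable, $\psi$ is therefore a polyhedral concave function. Linear programming duality gives $p\ge0$ with $\psi(v)+p^T(R-E(z+v))\le0$ for all $v$. Thus $D(p,y)\le\varphi(z)\le D(q,y)$ for all $q\ge0$.

For any minimizer $p$, part 2 of Lemma 2 gives

$$\|q_{k+1}-p\|^2\le\|q_k-p\|^2+\|q_{k+1}-q_k\|^2,$$

and the last terms are summable by (6). So $(q_k)$ has a limit point, which by (4) is fixed by the dual update. Part 2 with $q^+=q$ shows that this point is a minimizer. Taking it as $p$ in the last display shows that the whole sequence converges to it.

**Step 2: $y(t)$ converges.** Since $q(t+1)$ is fixed by the dual update at $y(t)$, we have $Ez(t)\le R$ and $q(t+1)^T(R-Ez(t))=0$. Hence $f(z(t))\le f^*$ and

$$
D(q(t+1),y(t))=f(z(t))-\tfrac12\|z(t)-y(t)\|^2\le f^*. \tag{9}
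$$

By (7), $Y(t)$ is nonincreasing, $z(t)-y(t)\to0$ and $f(z(t))\to f^*$. So $y(t)$ has a limit point $\bar y$, which is feasible and satisfies $f(\bar y)\ge f^*$ by upper semicontinuity. By (5), $(\bar y,q^*)$ is stationary. Choosing $y^*=\bar y$ gives $Y(t)\to0$, so $y(t)$ and $z(t)$ tend to $y^*$.

**Step 3: $q(t)$ converges.** Given a finite family $\mathcal H$ of affine hyperplanes, call a move from $p$ to $p'$ an *$\varepsilon$-step* if $\|p'-p\|\le\varepsilon$ and $p'-p$ is a linear combination of normals of members of $\mathcal H$ within distance $\varepsilon$ of $p$.

**Lemma 3.** *There is a constant $\Gamma$, depending only on $\mathcal H$, such that every finite path of $\varepsilon$-steps ends within $\Gamma\varepsilon$ of its start.*

*Proof.* We use induction on $|\mathcal H|$, the empty family being trivial. Let $\Gamma'$ work for all proper subfamilies. We may suppose that every $H\in\mathcal H$ is within $\varepsilon$ of some point of the path, since otherwise $\Gamma'$ applies.

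Fix $H$. Steps starting before the first such point, or after the last, do not use $H$. So both ends of the path lie within $(\Gamma'+2)\varepsilon$ of $H$. The total displacement therefore has inner product at most $2(\Gamma'+2)\varepsilon$, in absolute value, with each unit normal. It also lies in the span of the normals, where the largest of these absolute values is a norm. ∎

Write $q_{ij}=E_{ij}^Tq$. We take for $\mathcal H$ the hyperplanes

$$
q^l=0,\qquad q_{ij}=q_{ij'},\qquad q_{ij}=\gamma,
$$

where $\gamma$ is any finite one-sided derivative of $f_i$ at $\sigma_i(y^*)$. Equations with a zero normal are omitted. We claim that, for each $\varepsilon>0$, all dual updates with $t$ large enough are $\varepsilon$-steps.

Put $q=q(t,k)$, $x=x(t,k)$ and $d=q(t,k+1)-q$. Below, $o(1)$ refers to $t\to\infty$, uniformly in $k$. By (6) and part 1 of Lemma 2, both $\|x-y^*\|^2$ and $(2-\rho)\|d\|^2$ are at most

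$$
\|y(t)-y^*\|^2+2\,\big(D(q(t),y(t))-f^*\big).
$$

Also,

$$
D(q(t),y(t))\le D(q(t),y(t-1))+\tfrac12\|x(t,0)-y(t-1)\|^2\le f^*+o(1),
$$

by (9) and because (4) gives $\|x(t,0)-z(t-1)\|\le\|y(t)-y(t-1)\|$. Hence $x-y^*=o(1)$ and $d=o(1)$. Now split the update as

$$
d=\big(d-E(x-y^*)\big)+\sum_i\sum_j(x_{ij}-y^*_{ij})E_{ij}.
$$

If $q^l+d^l>0$, coordinate $l$ of the first term equals the constant $(Ey^*-R)^l$. Being $o(1)$, it is zero for large $t$. So the first term is supported on links with $q^l=-d^l=o(1)$, and the hyperplanes $q^l=0$ account for it.

Next fix a user $i$. For large $t$, only paths with $x_{ij}>0$ contribute to the inner sum. Optimality of $x$ shows that on these paths $q_{ij}+x_{ij}-y_{ij}(t)$ has a common value $s$, which is a supergradient of $f_i$ at $\sigma_i(x)$. In particular, $q_{ij}=s+o(1)$ on these paths. There are two cases.

* If $\sigma_i(x)=\sigma_i(y^*)$, the coefficients $x_{ij}-y^*_{ij}$ sum to zero. The inner sum is then a combination of the normals $E_{ij}-E_{ij'}$ of hyperplanes $q_{ij}=q_{ij'}$ at distance $o(1)$ from $q$.
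* Otherwise, let $\gamma$ be the one-sided derivative of $f_i$ at $\sigma_i(y^*)$ on the side of $\sigma_i(x)$. It is finite, because $f_i(\sigma_i(x))$ is finite and $f_i$ is not steep at $\sigma_i(y^*)$. For an upper semicontinuous concave function of one variable, supergradients at points approaching from one side tend to the derivative on that side [7, Theorem 24.1]. So $s=\gamma+o(1)$, and the inner sum is a combination of the normals $E_{ij}$ of hyperplanes $q_{ij}=\gamma$ at distance $o(1)$ from $q$.

This proves the claim. For each large $t$, choose $k$ so that all later iterates of that inner loop lie within $\varepsilon$ of $q(t,k)$. The move from $q(t,k)$ to $q(t+1)$ is then a single $2\varepsilon$-step. Lemma 3 gives $\|q(t')-q(t)\|\le2\Gamma\varepsilon$ for all large $t<t'$, so $q(t)$ converges.

By (4) we may pass to the limit in $z(t)=x(q(t+1),y(t))$ and in $q(t+1)^T(R-Ez(t))=0$. The limit pair thus satisfies (2), and the proof of Proposition 1 is complete. ∎

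## 4 Related Works and Concluding Remarks

We have shown that the descent of the dual function is enough to prove convergence of algorithm $\mathcal A$ for all finite $K$ at once. The algorithm, the function $W$ for $K=1$, and the first inequality in (7) are due to Lin and Shroff [1]. Their estimate for products of subgradient differences [1, Lemma 2] is not needed here. Sections 3.1 and 3.2 use no subgradients, and under the condition $\rho<1$ they apply to any proper, upper semicontinuous concave $f$ for which a stationary point exists. A related single-layer method for power allocation appears in [9].

The closest results come from the literature on primal-dual splitting. When $K=1$ and $\beta_i=1$, the rescaled algorithm is a case of the PDFP method of Chen, Huang and Zhang [3], who prove convergence for $\rho<1$. Chen and Loris [4] allow any finite $K$ under the same condition, and their Lyapunov function has the same relative weight $K$ as ours. However, their primal update uses the *average* of the inner primal iterates, so their theorem does not cover algorithm $\mathcal A$ when $K>1$. Both proofs add several proximal inequalities and then bound the cross terms. Passing through $D$ shortens that calculation, and the monotonicity (6) is what lets us use the last iterate.

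Our ingredients are classical. Part 2 of Lemma 2 is the basic inequality for a projected gradient step. Telescoping it and using monotonicity is the usual proof of the $O(1/k)$ rate, as in Beck and Teboulle [5]. Part 1 is a variant of the bound on primal distance by dual suboptimality used in [6]. Lemma 3 is in the spirit of known results on successive projections [10, 11] and polyhedral Skorokhod problems [12], and we claim no novelty for its idea. Our contribution is to combine these facts for algorithm $\mathcal A$.

We have not determined the best stepsize constant for finite $K$. The proof also assumes synchronous, noise-free updates, and it would be useful to know how much of (8) survives delays and measurement errors.

## References

[1] X. Lin and N. B. Shroff, "The multi-path utility maximization problem," *41st Allerton Conference on Communication, Control, and Computing*, 2003.

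[2] X. Lin and N. B. Shroff, "Utility maximization for communication networks with multipath routing," *IEEE Transactions on Automatic Control*, vol. 51, 2006.

[3] P. Chen, J. Huang and X. Zhang, "A primal-dual fixed-point algorithm for minimization of the sum of three convex separable functions," arXiv:1512.09235.

[4] J. Chen and I. Loris, "On starting and stopping criteria for nested primal-dual iterations," arXiv:1806.07677.

[5] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, 2009.

[6] A. Beck and M. Teboulle, "A fast dual proximal gradient algorithm for convex minimization and applications," *Operations Research Letters*, vol. 42, 2014.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[8] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, 1976.

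[9] X. Zhang, Y. Sun, X. Chen, S. Zhou, J. Wang and N. B. Shroff, "Distributed power allocation for coordinated multipoint transmissions in distributed antenna systems," arXiv:1303.0415.

[10] R. Aharoni, P. Duchet and B. Wajnryb, "Successive projections on hyperplanes," *Journal of Mathematical Analysis and Applications*, vol. 103, 1984.

[11] R. Meshulam, "On products of contractions," *Discrete Mathematics*, vol. 154, 1996.

[12] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Zeitschrift für Analysis und ihre Anwendungen*, vol. 20, 2001.
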